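# FORGETTING VS. PERFECT RECALL. QUANTIZED CONTEMPLATION IN A REINFORCEMENT LEARNING MACHINE.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a little more inhibition, or a slightly larger carrot, produce proportionally more thinking? We study this question for the two-system machine of Cho and Rubinchik, with its sharp switching rule, in the parameter region where both regimes are used, as the memory discount $\beta$ tends to one.

The answer depends on arithmetic. We compute the first-order response of the frequency of thinking to changes of size $1-\beta$ in inhibition, cost, rewards and losses. If the increments of memory are incommensurable, the response is linear. If they are multiples of a common unit, it has an explicit logarithmic profile with a flat step, although payoffs are random.

Inside a step, the frequency is constant up to an error $\exp(-(R-o(1))/\sqrt{1-\beta})$, with $R$ explicit. This exponent is sharp except possibly at one point of the step. Started near its threshold, the forgetful agent makes exactly the same choices as an agent who never forgets for $\exp((R+o(1))/\sqrt{1-\beta})$ periods.

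J.E.L. *Classification numbers.* D01, D83.
Keywords: two-system decision-making, inhibition, discounted memory, mode locking, oscillating random walk.

## 1. Conceptual motivation and related research

We want to know whether a forgetful agent notices small incentives. Cho and Rubinchik (2017) describe an agent who hands each problem to a cognitive or an impulsive unit, according to their discounted past payoffs. For nearly perfect memory they predict the frequency of the cognitive regime from the mean dynamics. The prediction is a smooth function of inhibition and payoffs, and its derivatives are their comparative statics.

Why doubt these derivatives? The machine has finitely many payoffs and a sharp threshold, so there may be a gap around the threshold that memory almost never enters. Forgetting should close such a gap, since it moves memory by a small random amount every period. We show that forgetting can hold the gap in place.

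The results concern the case where both regimes are used and $\beta\to1$. Theorem 1 gives the response to parameter changes of order $1-\beta$. With integer payoffs, it has a flat step at every rational level of inhibition in that region. Theorem 2 shows how flat a step is, and how long an agent on it behaves as if he had perfect recall.

### 1.1. What is known.

1.1.1. *Without noise there are steps.* If each regime has a single deterministic payoff, the machine is the neuron of Nagumo and Sato (1972). This is also the leaky modulator of Feely and Chua (1991), or a contracted rotation. Its frequency is a devil's staircase, computed by Ding and Hemmer (1987) and Bugeaud (1993); see Laurent and Nogueira (2018, theorem 3). When the two increments differ by one, the step at a frequency with denominator $n$ has width $\beta^{n-1}(1-\beta)^2/(1-\beta^n)\sim(1-\beta)/n$. We show that steps keep this first-order width under lattice-valued noise of any fixed size, and we find their position and profile. We know of no earlier result of this kind for random increments.

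1.1.2. *Without forgetting there is an oscillating random walk.* The walk was introduced by Kemperman (1974). Its stationary law is due to Borovkov (1981); see also Vysotsky (2024). Proposition 1 is a version of that result. We prove it because we need all stationary laws, under all ways of breaking ties.

1.1.3. *Slow phases lock.* A phase that either rests or drifts is the classical mechanism of synchronization (Pikovsky et al., 2001; for noisy neurons, Longtin, 2002). Here there is no periodic forcing. The period is supplied by the payoffs.

1.1.4. *Long spells have stretched-exponential tails.* The area under a random walk excursion exceeds $u$ with probability roughly $e^{-c\sqrt u}$ (Duffy and Meyn, 2014; Perfilev and Wachtel, 2018). This is the source of the square root in theorem 2. Lemmas 2 and 5 adapt these estimates to discounted memory, and lemma 3 uses the familiar truncation method for heavy tails (cf. Nagaev, 1979).

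## 2. The model

### 2.1. The machine.

Memory is a pair $(C_t,I_t)$, and $h$ is inhibition. The agent is in the *cognitive regime* if $C_t+h>I_t$ and in the *impulsive regime* if $C_t+h<I_t$. At a tie either regime may be chosen, by any rule that depends on the past.

A problem is simple with probability $w$ and novel otherwise. In the cognitive regime the cognitive unit acts. In the impulsive regime the impulsive unit acts, unless a novel problem is detected, which happens with probability $z$; then the cognitive unit acts.

The active unit receives a reward $r_m$ or a loss $l_m$ on a simple problem, and $r_f$ or $l_f$ on a novel one. The cognitive unit also pays $\kappa$. The idle unit receives zero. These five parameters are positive. Each index is updated to $\beta$ times its old value plus $\varepsilon$ times its payoff, where
$$\varepsilon\overset{\rm def}{=}1-\beta .$$

### 2.2. Memory dynamics.

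Only $Y_t=(C_t-I_t+h)/\varepsilon$ matters for behavior. The next value of $Y$ is $\beta Y_t$ plus a fresh increment, distributed as $A$ in the cognitive regime and as $B$ in the impulsive one.

| unit, problem, result | increment | probability for $A$ | probability for $B$ |
|---|---|---|---|
| cognitive, simple, success | $h+r_m-\kappa$ | $wa$ | 0 |
| cognitive, simple, failure | $h-l_m-\kappa$ | $w(1-a)$ | 0 |
| cognitive, novel, success | $h+r_f-\kappa$ | $(1-w)g$ | $(1-w)zg$ |
| cognitive, novel, failure | $h-l_f-\kappa$ | $(1-w)(1-g)$ | $(1-w)z(1-g)$ |
| impulsive, simple, success | $h-r_m$ | 0 | $wp$ |
| impulsive, simple, failure | $h+l_m$ | 0 | $w(1-p)$ |
| impulsive, novel, success | $h-r_f$ | 0 | $(1-w)(1-z)b$ |
| impulsive, novel, failure | $h+l_f$ | 0 | $(1-w)(1-z)(1-b)$ |

Here $w,z,g,p,b\in(0,1)$ and $a\in(0,1]$.

**Assumption 1.** [Both regimes are used] $\mathsf EA<0<\mathsf EB$.

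This is case (K) of Cho and Rubinchik's proposition 2. We impose it throughout.

**Notation.** Put
$$D=\mathsf EB-\mathsf EA,\qquad F^*=\mathsf EB/D .$$
Thus $F^*$ is the frequency of the cognitive regime predicted by the mean dynamics, their $1-q^*$. The closed subgroup of $\mathbb R$ generated by the values of $A$ and $B$ is either $\delta\mathbb Z$ with $\delta>0$, or $\mathbb R$, in which case we put $\delta=0$.

*Interpretation.* The number $\delta$ is the smallest coin in the agent's mental accounts.

### 2.3. Small changes in nature and nurture.

Fix base parameters $\omega=(h,\kappa,r_m,l_m,r_f,l_f)$ and a direction $\omega'\in\mathbb R^6$, possibly zero. The agent has parameters $\omega+\varepsilon\omega'$. The symbols $A,B,D,F^*,\delta$ always refer to $\omega$. Since increments are linear in the parameters,
$$Y_{t+1}=\beta Y_t+\zeta_{t+1}+\varepsilon\eta_{t+1}.\tag{1}$$
Given the past and the regime, $(\zeta_{t+1},\eta_{t+1})$ is distributed as $(A,A')$ or $(B,B')$, where primes denote the table entries evaluated at $\omega'$. Put
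$$s=F^*\,\mathsf EA'+(1-F^*)\,\mathsf EB'.$$
The derivative of the mean-dynamics prediction in the direction $\omega'$ is $s/D$. If only inhibition changes, then $h$ becomes $h+\varepsilon s$.

Let $\chi_t$ indicate the cognitive regime. We write $F_\beta$ for any limit point of $T^{-1}\sum_{t<T}\mathsf E\chi_t$ as $T\to\infty$. All estimates of $F_\beta$ are uniform over the limit point, the initial memory and the tie rule. The corresponding frequency of the cognitive *unit* is $F_\beta+(1-F_\beta)(1-w)z$.

Fix $K\ge1$ with $|\zeta|+|\eta|\le K/2$; then $\delta\le K/2$. Call a state, or a time, *central* if $|Y_t|\le K$. Let $\ell$ be the first central time $t\ge1$. The letter $L$ denotes constants that do not depend on $\varepsilon$, the initial memory or the tie rule.

**Lemma 1.** *Let $0\le\varepsilon\le1/2$. Then $|Y_{t+1}|\le\beta|Y_t|+K/2$, and*
$$Y_t>K\ \Rightarrow\ 0<Y_{t+1}\le Y_t+\zeta_{t+1},\qquad Y_t<-K\ \Rightarrow\ Y_t+\zeta_{t+1}\le Y_{t+1}<0 .$$
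*There are $c_0,c_1>0$, independent of $\varepsilon$, such that*
$$\mathsf Ee^{c_0|Y_t|}\le e^{c_0|Y_0|-c_1t}+L,\qquad \mathsf P(\ell>t)\le Le^{c_0|Y_0|-c_1t}.$$

*Proof.* The pathwise claims follow from (1), written also as $Y_{t+1}=Y_t+\zeta_{t+1}+\varepsilon(\eta_{t+1}-Y_t)$. By assumption 1 we can choose $c_0,c_1$ so that $\mathsf Ee^{c_0A}$ and $\mathsf Ee^{-c_0B}$ are at most $e^{-c_1}$. From a noncentral state the conditional mean of $e^{c_0|Y|}$ then contracts by $e^{-c_1}$. From a central state it is bounded. Iterate. □

## 3. Benchmark: perfect recall ($\beta=1$)

An agent who weights all past payoffs equally follows (1) with $\varepsilon=0$. Let $\mu,\nu$ be the laws of $A,B$, and let $A_k,B_k$, $k\ge0$, be random walks from zero with these steps. Define
$$M=\frac{\mathsf EB^2-\mathsf EA^2}{2D}+\mathsf E\sup_kA_k+\mathsf E\inf_kB_k .\tag{2}$$
The last two terms add up to $\sum_{k\ge1}(\mathsf EA_k^+-\mathsf EB_k^-)/k$ (Spitzer, 1956). Here $y^\pm=\max(\pm y,0)$.

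Call nonnegative measures $\pi^+$ on $[0,\infty)$ and $\pi^-$ on $(-\infty,0]$ a *balanced pair* if $\pi=\pi^++\pi^-$ is a probability and
$$\pi=\pi^+*\mu+\pi^-*\nu .$$
The proof of the next proposition is in the appendix.

**Proposition 1.** *If $\delta=0$, every balanced pair has $\int y\,d\pi=M$.*

*If $\delta>0$, there are pairs $(\pi^+_\phi,\pi^-_\phi)$, $\phi\in[0,\delta]$, with the following properties. The sum $\pi_\phi=\pi_\phi^++\pi_\phi^-$ is a probability on $\phi+\delta\mathbb Z$ that charges $\phi$ and $\phi-\delta$, and*
$$\pi_\phi^+(\mathbb R)=F^*,\qquad \int y\,d\pi_\phi=M+\phi-\delta/2 .$$
*Every balanced pair equals $\int(\pi^+_\phi,\pi^-_\phi)\,\Gamma(d\phi)$ for some probability $\Gamma$ on $[0,\delta]$.*

For $\delta>0$, the *perfect-recall walk* $S_t$ is the process (1) with $\varepsilon=0$ on $\delta/2+\delta\mathbb Z$. It has no ties.

**Corollary 1.** *From every state the perfect-recall walk enters one and the same positive recurrent class. This class contains $\pm\delta/2$. The stationary mean is $M$, and the frequency of the cognitive regime is $F^*$.*

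*Proof.* By lemma 1 the walk returns to a finite set in finite mean time, so it enters a positive recurrent class. The stationary law of any such class, split at zero, is a balanced pair. Hence it equals $\pi_{\delta/2}$. □

*Interpretation.* Started at $\delta/2$, this walk describes the agent with parameters $\omega$ who replaces $C_t,I_t$ by sample averages and resolves ties in favor of thinking.

## 4. General case, $\beta<1$, heuristics

Let $\delta>0$ and put $x=s-M$. Define the *phase* by $\phi_t=Y_t-(\zeta_1+\dots+\zeta_t)$. It equals $Y_t$ modulo $\delta$, and it moves slowly:
$$\phi_{t+1}=\phi_t+\varepsilon(\eta_{t+1}-Y_t).\tag{3}$$
Call $(k\delta,(k+1)\delta)$ *cell* $k$, and put $\bar\phi_k=(k+\frac12)\delta+x$. While the phase is in cell $k$, the process
$$S_t=Y_t-\phi_t+(k+\tfrac12)\delta$$
lies in $\delta/2+\delta\mathbb Z$ and satisfies $|S_t-Y_t|<\delta/2$. It therefore has the sign of $Y_t$ and *is* a perfect-recall walk. Equation (3) becomes
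$$\phi_{t+1}-\bar\phi_k=\beta(\phi_t-\bar\phi_k)+\varepsilon G_t,\qquad G_t=\eta_{t+1}-S_t-x .\tag{4}$$
By corollary 1, the stationary mean of $G_t$ is zero.

These identities are exact. They suggest the following picture. If $|x|<\delta/2$, the point $\bar\phi_k$ lies in its own cell and traps the phase. If $|x|>\delta/2$, the phase drifts from cell to cell, and the time to cross one is about $\varepsilon^{-1}\big|\log\frac{x+\delta/2}{x-\delta/2}\big|$. The next section proves the corresponding statements about behavior.

## 5. Basic locking results

Define $\Phi_0(x)=x$ and, for $\delta>0$,
$$\Phi_\delta(x)=\begin{cases}0,&|x|\le\delta/2,\\[4pt] \delta\Big/\log\dfrac{x+\delta/2}{x-\delta/2},&|x|>\delta/2 .\end{cases}$$

**Theorem 1.** *Under assumption 1, for every fixed direction $\omega'$, as $\beta\to1$,*
$$F_\beta=F^*+\frac{1-\beta}{D}\,\Phi_\delta(s-M)+o(1-\beta).$$

*Proof.* Fix $\varepsilon$ and a sequence of horizons defining $F_\beta$. Along a subsequence, the measures $T^{-1}\sum_{t<T}\mathsf P(Y_t\in\cdot\,,\chi_t=i)$ converge weakly, to $\pi^+_\varepsilon$ for $i=1$ and to $\pi^-_\varepsilon$ for $i=0$. The limits live on $[0,\infty)$ and $(-\infty,0]$, and $\pi^+_\varepsilon(\mathbb R)=F_\beta$. By lemma 1 their sum $\pi_\varepsilon$ satisfies $\int e^{c_0|y|}d\pi_\varepsilon\le L$.

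For fixed $\varepsilon$ the process is bounded. Telescoping $\mathsf Ef(Y_t)$ therefore gives, for every continuous $f$,
$$\int\mathsf E\big[f(y+A+\varepsilon(A'-y))-f(y)\big]d\pi^+_\varepsilon+\int\mathsf E\big[f(y+B+\varepsilon(B'-y))-f(y)\big]d\pi^-_\varepsilon=0 .\tag{5}$$
With $f(y)=y$ this reads
$$D(F_\beta-F^*)/\varepsilon=F_\beta\,\mathsf EA'+(1-F_\beta)\,\mathsf EB'-\int y\,d\pi_\varepsilon .$$
The right side is bounded, so $F_\beta\to F^*$.

Take any sequence $\varepsilon\to0$ and pass to a subsequence along which $\pi^\pm_\varepsilon\to\pi^\pm$. By (5) the limit is a balanced pair. By the exponential moment bound,
$$D(F_\beta-F^*)/\varepsilon\ \to\ c\overset{\rm def}{=}s-\int y\,d\pi .$$
It remains to show that $c=\Phi_\delta(x)$, where $x=s-M$. For $\delta=0$ this is proposition 1.

Let $\delta>0$, and take a smooth $\delta$-periodic $f$. Then $A$ and $B$ drop out of (5). Dividing by $\varepsilon$ and passing to the limit gives
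$$\int f'(y)(\mathsf EA'-y)\,d\pi^++\int f'(y)(\mathsf EB'-y)\,d\pi^-=0 .$$
By proposition 1 this means
$$\int f'(\phi)\,v(\phi)\,\Gamma(d\phi)=0,\qquad v(\phi)=x+\delta/2-\phi .$$
So the image of $v\Gamma$ on the circle $\mathbb R/\delta\mathbb Z$ is a multiple of Lebesgue measure. Its total mass is $\int v\,d\Gamma=c$. Therefore
$$v\,\Gamma=\frac c\delta\,d\phi\ \text{ on }(0,\delta),\qquad v(0)\Gamma(\{0\})+v(\delta)\Gamma(\{\delta\})=0 .$$

If $|x|\le\delta/2$, then $v$ vanishes at a point of $[0,\delta]$ and $1/|v|$ is not integrable. Since $\Gamma$ is finite, $c=0$.

If $|x|>\delta/2$, then $v$ has one strict sign on $[0,\delta]$, so $\Gamma$ has no atoms at the endpoints. Thus $1=(c/\delta)\int_0^\delta d\phi/v(\phi)$, which is $c=\Phi_\delta(x)$. □

We call the set of directions with $|s-M|<\delta/2$ the *step*. On it, the error in theorem 1 is much smaller than $o(1-\beta)$.

**Notation.** For $x=s-M\in(-\delta/2,\delta/2)$ put
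$$J_A=\int_0^\infty\big(-\log\mathsf Ee^{uA}\big)^+du,\qquad J_B=\int_0^\infty\big(-\log\mathsf Ee^{-uB}\big)^+du,$$
$$R_+=2\sqrt{J_B(\delta/2-x)},\qquad R_-=2\sqrt{J_A(\delta/2+x)},\qquad R=\min(R_+,R_-).$$
Both integrals are positive. The first is finite exactly when $A$ takes a positive value, and the second exactly when $B$ takes a negative value. The increments $h+r_f-\kappa$ and $h-l_f-\kappa$ are distinct and occur in both regimes. Hence $0<R<\infty$.

**Theorem 2.** *Under assumption 1, let $\delta>0$ and fix a direction with $|s-M|<\delta/2$. Let $\beta\to1$.*

*(i) The frequency is locked:*
$$|F_\beta-F^*|\le\exp\Big(-\frac{R-o(1)}{\sqrt{1-\beta}}\Big).$$
*If $R_+\ne R_-$, then $\sqrt{1-\beta}\,\log|F_\beta-F^*|\to-R$, and $F_\beta-F^*$ eventually has the sign of $R_--R_+$.*

*(ii) Start the forgetful agent at a fixed $Y_0\in(0,\delta)$ and the perfect-recall agent at $S_0=\delta/2$. Give them the same random outcomes until the first time $\tau$ at which their regimes differ. Then*
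$$\sqrt{1-\beta}\,\log\tau\to R\quad\text{in probability}.$$

The proof is in the appendix.

*Interpretation.* The agent's memory spans about $1/\varepsilon$ periods, yet his choices reveal no forgetting for far longer than any power of $1/\varepsilon$. The exponent is the cost of a single spell in one regime, of length of order $\varepsilon^{-1/2}$, that pushes the phase out of its cell.

*Remark 1.* The proofs use only that $(A,A')$ and $(B,B')$ take finitely many values, assumption 1 and, for theorem 2, $R<\infty$. They therefore apply to every threshold autoregression (1) with these properties.

## 6. Empirical implications and discussion

### 6.1. Round payoffs.

**Corollary 2.** *Let $\kappa$ and all rewards and losses be integers, and let $h$ satisfy assumption 1. Give the agent inhibition $h+(1-\beta)s$, with $s$ fixed.*

*(A) If $h$ is irrational, then $F_\beta=F^*+(1-\beta)(s-M)/D+o(1-\beta)$.*

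*(B) If $h$ is rational with denominator $n$, then for every $s$ with $|s-M|<1/(2n)$ the difference $F_\beta-F^*$ is smaller than any power of $1-\beta$.*

*Proof.* In case (A), two increments are irrational and differ by a nonzero integer, so $\delta=0$. In case (B), all increments lie in $\mathbb Z/n$, so $\delta\ge1/n$. Apply theorems 1 and 2. □

### 6.2. Comparative statics: carrots that do nothing.

Each change in Cho and Rubinchik's proposition 4 is a direction $\omega'$: more inhibition, cheaper thinking, a larger reward or a smaller loss. For two directions on the same step, the mean dynamics predict frequencies that differ by $\varepsilon(s_1-s_2)/D+O(\varepsilon^2)$. The actual difference is stretched-exponentially small.

The missing response reappears outside the step. The profile $\Phi_\delta$ has infinite slope at its edges, and $\Phi_\delta(x)-x\to0$ as $|x|\to\infty$. So the mean dynamics give the right level of thinking in the limit. On the scale $1-\beta$, they give the right marginal effects at every operating point exactly when $\delta=0$.

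**Example 1.** Let $h$, $\kappa$ and all rewards and losses equal 1. Take $w=z=1/2$, $a=g=1/3$ and $p=b=7/9$. Then $A$ equals $1,-1$ with probabilities $1/3,2/3$, and $B$ equals $-1,0,1,2$ with probabilities $1/6,7/12,1/12,1/6$. Thus $\delta=1$, $D=7/12$ and $F^*=3/7$.

Since $\mathsf E2^{A}=\mathsf E2^{-B}=1$, both $\sup A_k$ and $-\inf B_k$ are geometric with mean one. Formula (2) gives $M=-1/14$. For inhibition $1+(1-\beta)s$, the mean dynamics predict the frequency $\frac37+\frac{12}7(1-\beta)s$. In fact, for every $s\in(-\frac47,\frac37)$ it equals $3/7$ up to a stretched-exponentially small error.

### 6.3. Discussion.

The results are asymptotic, with base parameters fixed. They do not say how close to one $\beta$ must be for a given step to be visible. They concern the sharp switching rule, and not the smoothed rule that Cho and Rubinchik use as an approximation. At the edges of a step we have only theorem 1. At the one possible point where $R_+=R_-$, part (i) of theorem 2 gives only an upper bound.

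## 7. Conclusions

When both regimes are used and memory is almost perfect, the machine responds to small incentives linearly if its increments are incommensurable, and in steps otherwise. Random payoffs leave the first-order width of a step unchanged. They move its center by an explicit amount, and they let the agent slip off it only at a stretched-exponential rate.

It would be interesting to describe the steps whose denominators grow as $\beta\to1$, and to find the point at which noise erases them.

## Appendix A. Proofs

*Proof of prop. 1.* Write $\mathbf 1_y$ for the unit mass at $y$, and $\mathbf 1=\mathbf 1_0$. We use two classical facts.

The first is the Wiener–Hopf factorization (Feller, 1971, ch. XII):
$$\mathbf 1-\mu=(\mathbf 1-\mu_\uparrow)*(\mathbf 1-\mu_\downarrow),\qquad \mathbf 1-\nu=(\mathbf 1-\nu_\uparrow)*(\mathbf 1-\nu_\downarrow).$$
Here $\mu_\downarrow$ is the law of the first strict descending ladder height $-H_A$ of $A_k$. The measure $\mu_\uparrow$ is the law of its first weak ascending ladder height, with total mass $1-c_A<1$. Moreover, $c_A\sum_k\mu_\uparrow^{*k}$ is the law of $\sup A_k$. Symmetrically, $\nu_\uparrow$ is the law of the first strict ascending ladder height $H_B$ of $B_k$, and $c_B\sum_k\nu_\downarrow^{*k}$ is the law of $\inf B_k$. All four ladder laws have bounded support.

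The second is the Choquet–Deny theorem (Feller, 1971, ch. XI): a bounded continuous function fixed by convolution with a probability is invariant under translation by every point of its support.

*Moments.* Take first and second moments in $(\mathbf 1-\mu)*\mathrm{law}(\sup A_k)=c_A(\mathbf 1-\mu_\downarrow)$ and in its analogue for $\nu$. This gives $c_A\mathsf EH_A=|\mathsf EA|$, $c_B\mathsf EH_B=\mathsf EB$, and
$$\frac{\mathsf EH_A^2}{2\mathsf EH_A}=\frac{\mathsf EA^2}{2|\mathsf EA|}-\mathsf E\sup A_k,\qquad \frac{\mathsf EH_B^2}{2\mathsf EH_B}=\frac{\mathsf EB^2}{2\mathsf EB}+\mathsf E\inf B_k .\tag{6}$$

*An invariant measure.* Given a balanced pair, put
$$\rho^+=\pi^+*(\mathbf 1-\mu_\uparrow),\qquad \sigma^+=\rho^+*\sum_{k\ge0}\nu_\uparrow^{*k},$$
$$\rho^-=\pi^-*(\mathbf 1-\nu_\downarrow),\qquad \sigma^-=\rho^-*\sum_{k\ge0}\mu_\downarrow^{*k}.$$
These signed measures live on the half-lines indicated by their signs. The $\rho^\pm$ are finite, and the $\sigma^\pm$ have uniformly bounded variation on unit intervals. Also $\sigma^+(\{0\})=\pi^+(\{0\})(1-\mu_\uparrow(\{0\}))\ge0$, and likewise $\sigma^-(\{0\})\ge0$.

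Let $\sigma=\sigma^++\sigma^-$ and $\tilde\sigma=\sigma*(\mathbf 1-\nu_\uparrow)$. Balance says that
$$\tilde\sigma*(\mathbf 1-\mu_\downarrow)=\rho^+*(\mathbf 1-\mu_\downarrow)+\rho^-*(\mathbf 1-\nu_\uparrow)=0 .$$
Hence $\tilde\sigma=\tilde\sigma*\mu_\downarrow^{*k}$ for all $k$. On $(K,\infty)$ the measure $\tilde\sigma$ equals the finite measure $\rho^+$. Letting $k\to\infty$ gives $\tilde\sigma=0$. Thus $\sigma=\sigma*\nu_\uparrow$, and symmetrically $\sigma=\sigma*\mu_\downarrow$.

Apply Choquet–Deny to convolutions of $\sigma$ with test functions. It follows that $\sigma$ is invariant under the closed group generated by the values of $H_A$ and $H_B$. This is the group generated by $A$ and $B$. Indeed, it is contained in the latter group. Conversely, if $H_A,H_B\in d\mathbb Z$, the factorizations show that the characteristic functions of $A$ and $B$ equal 1 at $2\pi/d$, so $A,B\in d\mathbb Z$.

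*The case $\delta=0$.* Now $\sigma$ is a multiple of Lebesgue measure. The atoms of $\sigma^\pm$ at zero are nonnegative and add up to zero, so they vanish. Consequently $\rho^+=\sigma^+*(\mathbf 1-\nu_\uparrow)$ has density proportional to $\mathsf P(H_B>y)$ on $y>0$. With the same constant, $\rho^-$ has density proportional to $\mathsf P(H_A>-y)$ on $y<0$. Furthermore,
$$\pi^+=c_A^{-1}\rho^+*\mathrm{law}(\sup A_k),\qquad \pi^-=c_B^{-1}\rho^-*\mathrm{law}(\inf B_k).\tag{7}$$
The masses of $\pi^+$ and $\pi^-$ are in the ratio $\mathsf EH_B/c_A:\mathsf EH_A/c_B=\mathsf EB:|\mathsf EA|$. After normalization, their means are
$$\frac{\mathsf EH_B^2}{2\mathsf EH_B}+\mathsf E\sup A_k\qquad\text{and}\qquad-\frac{\mathsf EH_A^2}{2\mathsf EH_A}+\mathsf E\inf B_k .\tag{8}$$
By (6), the average of these with weights $F^*$ and $1-F^*$ is $M$.

*The case $\delta>0$.* Now $\sigma$ is $\delta$-periodic. Let $\Gamma_0$ equal $\sigma$ on $(0,\delta)$, with atoms $\sigma^+(\{0\})$ at $0$ and $\sigma^-(\{0\})$ at $\delta$. Then
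$$\sigma^+=\int\sum_{j\ge0}\mathbf 1_{\phi+j\delta}\,\Gamma_0(d\phi),\qquad \sigma^-=\int\sum_{j\ge0}\mathbf 1_{\phi-\delta-j\delta}\,\Gamma_0(d\phi).$$
For a single $\phi$, the corresponding $\rho^+$ has mass $\mathsf P(H_B>j\delta)$ at $\phi+j\delta$. The corresponding $\rho^-$ has mass $\mathsf P(H_A>j\delta)$ at $\phi-\delta-j\delta$. Define $\pi_\phi^\pm$ from these by (7), normalized to total mass one. The normalizing constant does not depend on $\phi$.

The two masses are again in the ratio $\mathsf EB:|\mathsf EA|$, and the two means are those in (8) plus $\phi-\delta/2$. The points $\phi$ and $\phi-\delta$ are charged, since $\sup A_k$ and $\inf B_k$ have atoms at zero.

By linearity the given pair is a mixture of these pairs, with $\Gamma$ a positive multiple of $\Gamma_0$. On $(0,\delta)$ the measure $\Gamma$ is the image of $\pi$ modulo $\delta$, and its endpoint atoms are nonnegative. So $\Gamma$ is a probability. □

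From now on $\delta>0$ and $|x|<\delta/2$. Replacing $(Y,A,B,A',B')$ by $(-Y,-B,-A,-B',-A')$ exchanges the regimes, reverses $x$, and exchanges $J_A$ with $J_B$. So each statement below has a mirror image. Put $\Lambda(u)=\log\mathsf Ee^{-uB}$. Constants may depend on the parameters $c,\gamma,d$ introduced below.

**Lemma 2.** *Let $0\le\varepsilon\le1/2$, $|Y_0|\le2K$, and $U=\sum_{t<\ell}(Y_t^-+K)$. For every $0<c<2\sqrt{J_B}$, we have $\mathsf E[\ell^4e^{c\sqrt U}]\le L$.*

*Proof.* If $Y_1\ge-K$, then lemma 1 gives $U\le2K+K\ell$, and $\ell$ has an exponential tail. If $Y_1<-K$, it gives
$$U\le3K+\sum_{k<\ell-1}(4K-B_k),$$
where $B_k$ is the walk of the subsequent increments, continued independently after time $\ell$.

Choose $\lambda>0$ with $\Lambda(\lambda)\le0$ and such that $J=-\int_0^\lambda\Lambda$ satisfies $2\sqrt J>c$. For $n\ge1$ and $u>0$, Chernoff's bound with parameter $\lambda/n$ gives
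$$\mathsf P\Big(\sum_{k<n}(4K-B_k)\ge u\Big)\le\exp\Big(-\frac{\lambda u}n+4K\lambda+\sum_{j<n}\Lambda\Big(\frac{\lambda j}n\Big)\Big)\le L\exp\Big(-\frac{\lambda u}n-\frac{nJ}\lambda\Big).$$
By the inequality of arithmetic and geometric means, this is at most $Le^{-2\sqrt{Ju}}$. Sum over $n\le u$, and use the exponential tail of $\ell$ for $n>u$. We obtain $\mathsf P(U\ge u)\le L(1+u)e^{-2\sqrt{Ju}}$. Since $\ell\le U$, the claim follows. □

**Lemma 3.** *Start the perfect-recall walk with $|S_0|\le2K$. For $\gamma>0$ let $Z=\sup_{n\ge0}\sum_{t<n}(G_t-\gamma)$. For every $0<c<2\sqrt{J_B}$, we have $\mathsf Ee^{c\sqrt Z}\le L$.*

*Proof.* Cut the path at its successive central times $0=t_0<t_1<\cdots$, where $t_0$ need not be central. Let $X_i$ be the sum of $G_t-\gamma$ over the $i$th piece, and let $U_i$ be the sum of $S_t^-+K$ over it. Since $G_t\le S_t^-+K$,
$$Z\le\sup_{k\ge0}(X_1+\dots+X_k+U_{k+1}).$$

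The states $S_{t_i}$ form a finite Markov chain with one recurrent class. The stationary mean of $G_t$ is zero, so the stationary mean of $X_i$ is a negative number, say $-2\gamma'$. Solving the Poisson equation of the finite chain gives a bounded function $f$ such that
$$\tilde X_i=X_i+f(S_{t_i})-f(S_{t_{i-1}})+\gamma'$$
has conditional mean $-\gamma'$ given the earlier pieces. We have $\tilde X_i\le U_i+L$ and $|\tilde X_i|\le L(t_i-t_{i-1})^2$. By lemma 2, the conditional means of $(1+\tilde X_i^2)e^{c\sqrt{\tilde X_i^+}}$ and $e^{c\sqrt{U_i}}$ are bounded.

If $Z>u+2\max|f|$, then for some $k\ge0$,
$$\tilde X_1+\dots+\tilde X_k+U_{k+1}>r\overset{\rm def}{=}u+\gamma'k .\tag{9}$$
Fix $k$ and put $\vartheta=c/\sqrt r$. For $y\le r$,
$$e^{\vartheta y}\le1+\vartheta y+\vartheta^2y^2e^{c\sqrt{y^+}} .$$
So for large $u$, the conditional mean of $e^{\vartheta\tilde X_i}\mathbb 1_{\tilde X_i\le r}$ is at most $1-\vartheta\gamma'+L\vartheta^2\le1$. The conditional mean of $e^{\vartheta U_{k+1}}\mathbb 1_{U_{k+1}\le r}$ is at most $L$.

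Hence the probability that (9) holds with all terms at most $r$ is at most $Le^{-c\sqrt r}$. The probability that some term exceeds $r$ is at most $L(k+1)e^{-c\sqrt r}$. Summing over $k$ shows that $\mathsf P(Z>u)=O(e^{-c'\sqrt u})$ for every $c'<c$. Since $c<2\sqrt{J_B}$ was arbitrary, the lemma follows. □

**Lemma 4** (relaxation). *Fix $0<\gamma<\delta/2-|x|$. Suppose $Y_0$ is central and $\phi_0$ lies in cell $k$, at distance at least $\gamma$ from its ends. With probability tending to one as $\varepsilon\to0$, uniformly in such states, there is a central time $t\le L/\varepsilon$ such that:*

- *$|\phi_t-\bar\phi_k|\le\gamma$;*
- *the phase has stayed in cell $k$ up to time $t$;*
- *the associated walk $S$ has visited both $\delta/2$ and $-\delta/2$ by time $t$.*

*Proof.* Continue $S$ as a perfect-recall walk, with fresh outcomes if the phase leaves the cell. There are finitely many possible values of $S_0$. By the ergodic theorem,
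$$\varepsilon\max_{n\le L/\varepsilon}\Big|\sum_{t<n}G_t\Big|\to0\quad\text{in probability}.$$
Summation by parts shows that the solution of (4) equals $\bar\phi_k+\beta^t(\phi_0-\bar\phi_k)+o(1)$ in probability, uniformly for $t\le L/\varepsilon$. So with probability tending to one it stays in the cell, and hence coincides with the phase.

Choose $L$ with $\delta e^{-L/2}<\gamma/2$. By corollary 1 and the ergodic theorem, $S$ visits both $\pm\delta/2$ between times $L/(2\varepsilon)$ and $L/\varepsilon$ with probability tending to one. At these visits $|Y_t|<\delta\le K$. □

**Lemma 5** (push). *Let $J_B<\infty$ and $d,\gamma>0$. For all small $\varepsilon$ and every central $Y_0$, with probability at least*
$$\exp\big(-(2\sqrt{J_Bd}+\gamma)/\sqrt\varepsilon\,\big)$$
*there is a central time $t\le1/\varepsilon$ with $|\phi_t-\phi_0-d|\le\gamma$.*

*Proof.* Let $\lambda$ be the positive zero of $\Lambda$. Put
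$$n=\Big\lceil\lambda\sqrt{d/(J_B\varepsilon)}\,\Big\rceil,\qquad \psi(y)=-\Lambda(\lambda(1-y))/\lambda .$$
Then $\psi\ge0$ on $[0,1]$, $\psi(0)=\psi(1)=0$, and $\int_0^1\psi=J_B/\lambda^2$.

Fix $\alpha\in(0,1)$. The implied constants below do not depend on $\alpha$, and $n$ is large given $\alpha$. Over $O(n)$ periods $|Y_t|=O(n)$, so by (3) the phase changes by $O(1)$. Thus $Y_t=\zeta_1+\dots+\zeta_t+O(1)$ over such a time. We prescribe three stages.

*First stage.* Require $\lceil\alpha n\rceil$ negative increments $\zeta$. These are available in both regimes, and each is at most $-\delta$. The probability is at least $e^{-O(\alpha n)}$.

*Second stage.* Take $n$ independent outcomes $\zeta_1,\dots,\zeta_n$ of the impulsive regime. Require that for all $k\le n$ the $k$th partial sum be within $\delta\alpha n/2$ of $-n\psi(k/n)$. On this event $Y$ stays below $-K$, so these are indeed the outcomes that the agent meets.

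To estimate the probability, tilt the law by the density
$$\exp\sum_{i\le n}\big(-u_i\zeta_i-\Lambda(u_i)\big),\qquad u_i=\lambda(1-i/n).$$
Under the tilted law the increments are independent and bounded, with means $-\Lambda'(u_i)=-\psi'(i/n)$. By Kolmogorov's inequality the required event has tilted probability tending to one. In tilted probability, the logarithm of the density equals
$$\frac n\lambda\int_0^\lambda\big(u\Lambda'(u)-\Lambda(u)\big)du+o(n)=\frac{2nJ_B}{\lambda}+o(n).$$
So the original probability is at least $\exp(-2nJ_B/\lambda-o(n))$.

*Third stage.* Now $|Y|=O(\alpha n)$. Require positive increments until the next central time. By lemma 1 this takes $O(\alpha n)$ periods, and the probability is at least $e^{-O(\alpha n)}$.

Over the three stages, $\sum_t(-Y_t)=n^2(J_B/\lambda^2+O(\alpha))$. By (3), the phase rises by $d+O(\alpha)$. The total probability is at least $\exp(-(2\sqrt{J_Bd}+O(\alpha))/\sqrt\varepsilon)$. Choose $\alpha$ small. □

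*Proof of theorem 2.* By symmetry assume $R=R_+\le R_-$, so that $J_B<\infty$. Let $\gamma$ be small, with $6\gamma<\delta/2-|x|$.

We may assume that $Y_0$ is central. In part (ii) this is given. In part (i), the first central time has finite mean, and starting from it changes $\mathsf E\phi_T$ by $o(T)$. Then $|Y_t|\le K/\varepsilon$ and $|\phi_{t+1}-\phi_t|\le2K$ for all $t$.

*Step 1. Leaving a cell is rare.* An *ascent* in cell $k$ is a time interval $[t,u]$ such that
$$\phi_t\le\bar\phi_k+\gamma,\qquad \phi_u\ge(k+1)\delta-\gamma,$$
and the phase lies strictly between these two levels at all intermediate times. The levels are $d=\delta/2-x-2\gamma$ apart. A *descent* is defined symmetrically, from $\bar\phi_k-\gamma$ to $k\delta+\gamma$. At most $L$ ascents or descents start at any one time.

Fix $t$, and let $t'$ be the first central time after $t$. Put $V=\sum_{t\le j<t'}(Y_j^-+K)$. By (3), $\phi_j-\phi_t\le\varepsilon V$ for $t\le j\le t'$. Decompose according to the last central time $t-n\le t$. For $c<2\sqrt{J_B}$, lemma 2 gives
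$$\mathsf Ee^{c\sqrt V}\le\sum_{n\ge0}\sup\mathsf E\big[e^{c\sqrt U};\ \ell>n\big]\le\sum_{n\ge0}\frac L{(n+1)^4}\le L,$$
where the supremum is over central initial states and tie rules.

If $\phi_{t'}$ lies in a cell, let $Z$ be the variable of lemma 3 for the associated walk $S$ started at $t'$. Continue this walk with fresh outcomes after the phase leaves the cell. If $\phi_{t'}$ lies in no cell, put $Z=0$. Conditioning at $t'$ and using $\sqrt{V+Z}\le\sqrt V+\sqrt Z$, we get $\mathsf Ee^{c\sqrt{V+Z}}\le L$.

Suppose an ascent $[t,u]$ occurs. If $u\le t'$, then $\varepsilon V\ge d$. If $u>t'$, then (4) gives $\phi_{j+1}-\phi_j\le\varepsilon(G_j-\gamma)$ for $t'\le j<u$, so $\phi_u-\phi_{t'}\le\varepsilon Z$. In both cases $V+Z\ge d/\varepsilon$.

Now apply Markov's inequality and the mirror argument. For any $R'_+<R_+$ and $R'_-<R_-$, and all small enough $\gamma$, uniformly in $t$,
$$\mathsf P(\text{an ascent starts at }t)\le Le^{-R'_+/\sqrt\varepsilon},\qquad \mathsf P(\text{a descent starts at }t)\le Le^{-R'_-/\sqrt\varepsilon}.\tag{10}$$

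*Step 2. Slips do occur.* From a central state, consider the following sequence of events.

1. If the phase is within $\gamma$ of $\delta\mathbb Z$, a push with $d=3\gamma$ moves it to distance at least $\gamma$ from $\delta\mathbb Z$.
2. The phase relaxes to within $\gamma$ of some $\bar\phi_k$, as in lemma 4.
3. A push with $d=\delta/2-x+3\gamma$ moves it into $(k+1)\delta+[\gamma,5\gamma]$.
4. The phase relaxes to within $\gamma$ of $\bar\phi_{k+1}$, as in lemma 4.

Call this sequence a *slip*. By lemmas 4 and 5, it is completed within $L/\varepsilon$ periods with probability at least $\exp(-(R_++O(\sqrt\gamma))/\sqrt\varepsilon)$.

By lemma 1, from any state with $|Y|\le K/\varepsilon$ a central state is reached within $L/\varepsilon$ periods with probability at least $1/2$. Divide time into blocks of a suitable length $\lceil L/\varepsilon\rceil$. For any $R''>R_+$, with $\gamma$ and then $\varepsilon$ small enough,
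$$\mathsf P(\text{a given block contains a slip}\mid\text{the past})\ge e^{-R''/\sqrt\varepsilon}.\tag{11}$$

*Step 3. Part (i).* We have $\mathsf E\zeta_{t+1}=D(F^*-\mathsf E\chi_t)$, and $Y_T$ is bounded for fixed $\varepsilon$. Hence
$$\frac{\mathsf E\phi_T}T=D\Big(\frac1T\sum_{t<T}\mathsf E\chi_t-F^*\Big)+o(1)\qquad(T\to\infty).\tag{12}$$
Every cell crossed upwards contains an ascent, and every cell crossed downwards contains a descent. So $|\phi_T-\phi_0|/\delta$ is at most 2 plus the number of ascents and descents by time $T$. Together, (10) and (12) give the upper bound in (i).

Suppose now that $R_+<R_-$. Consider the disjoint intervals $[\bar\phi_k+\gamma,\ \bar\phi_{k+1}-\gamma]$, $k\in\mathbb Z$. Upcrossings and downcrossings of each interval alternate. Therefore the total number of upcrossings by time $T$, less the total number of downcrossings, differs from $(\phi_T-\phi_0)/\delta$ by at most a constant.

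Each slip contains an upcrossing. Each downcrossing of the $k$th interval contains its own descent in cell $k+1$. Choose $R_+<R''<R'_-<R_-$. By (10), (11) and (12),
$$D(F_\beta-F^*)\ge\frac{\varepsilon}{L}\,e^{-R''/\sqrt\varepsilon}-L\,e^{-R'_-/\sqrt\varepsilon}.$$
The first term dominates as $\varepsilon\to0$, and $R''$ can be taken arbitrarily close to $R$. This proves the sign and the exact exponent.

*Step 4. Part (ii).* The phase starts in cell 0, and the two agents agree as long as it stays there. Take $\gamma<\min(Y_0,\delta-Y_0)$. By lemma 4, with probability tending to one the phase comes within $\gamma$ of $\bar\phi_0$ before it leaves the cell. After that, leaving requires an ascent or a descent. A union bound in (10) gives $\mathsf P(\tau\le e^{R'/\sqrt\varepsilon})\to0$ for every $R'<R$.

Conversely, a slip contains relaxations in two adjacent cells, so one of them is in a cell $k\ne0$. Until the agents disagree, the walk associated with cell $k$ equals the state of the perfect-recall agent plus $k\delta$. During the relaxation this walk visits both $\pm\delta/2$. At one of these visits its sign, which is the sign of $Y_t$, is opposite to that of the perfect-recall agent's state.

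Thus $\tau$ is no later than the end of the first slip. By (11), $\mathsf P(\tau>e^{R''/\sqrt\varepsilon})\to0$ for every $R''>R$. □
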